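# Limits of Double Robustness for Tests of Treatment Effect With a Logistic Exposure Model and a Mismeasured Confounder

Claude

*Autonomous unpublished manuscript*

### Abstract

Miles, Schwartz and Tchetgen Tchetgen (2016) gave tests of no causal effect that tolerate classical error in a confounder. For continuous and count exposures, they allow the intercept of the exposure model to be any function of the error-free covariates, provided the regression of the outcome on those covariates is modeled correctly. They found no such test for a binary exposure. We show that, under their logistic model, this robustness is incompatible with power against small effects. With continuous covariates, a binary outcome and mild nondegeneracy conditions, no test has power above its size against a fixed interval of effects, at any sample size.

We then determine how much robustness remains. Let the exposure have $m+1$ levels and follow an adjacent-categories logit model whose intercept is $s$-Hölder in $d$ covariates, with $0<s<1$. Assume boundedness and moment conditions, and that the finite-dimensional parameters and the error distribution are known. The smallest uniformly detectable constant effect is then of order $n^{-1/2}$ if and only if $s\ge d/(2m+2)$. Below this threshold its exact order is $n^{-(2m+1)s/(2ms+d)}$, with an additional factor $(\log n)^{-1/2}$ when $m=1$. A Sargan-type version of the optimal test is valid without knowledge of the parameters or the error distribution. For a binary exposure, it retains the rate against local alternatives under identification and rank conditions.

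*Keywords:* Causal inference, Double robustness, Measurement error, Minimax testing, U-statistics

## 1. INTRODUCTION

When a confounder $X^*$ is recorded with error, adjusting for the recorded value leaves some confounding behind, and the usual tests of the effect of an exposure $A$ on an outcome $Y$ can reject too often. Miles et al. (2016) showed how to avoid this without validation data, by treating the outcome as an instrument under the null hypothesis. Their exposure models are linear in $X^*$ on the identity, log or logit scale, with an intercept that depends on error-free covariates $C$. On the first two scales they obtain doubly-robust tests: if a model for $E(Y\mid C)$ is correct, their moment functions are unbiased whatever the intercept. In their Section 7, they report having no counterpart on the logit scale.

In this paper, we determine how far that property extends to logistic exposure models. We first show that for a binary exposure, a binary outcome and continuous $C$, protection against an intercept error of size $\epsilon$ costs all power against effects of order $\epsilon^2$, under nondegeneracy conditions. We then consider an exposure with $m+1$ ordered levels and an intercept of Hölder smoothness $s\in(0,1)$ on $[0,1]^d$. With the finite-dimensional parameters and the error distribution known, and under boundedness and moment conditions, we prove that the minimax rate for detecting a constant additive effect is

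$$
r_n=\begin{cases}
n^{-1/2}, & s\ge d/(2m+2),\\
n^{-3s/(2s+d)}(\log n)^{-1/2}, & s<d/4,\ m=1,\\
n^{-(2m+1)s/(2ms+d)}, & s<d/(2m+2),\ m\ge 2 .
\end{cases}\tag{1}
$$

Thus each additional exposure level lowers the smoothness needed for root-$n$ power, but no finite number of levels removes the requirement.

The logit link is known to be troublesome even without measurement error. Robins and Rotnitzky (2001) give doubly-robust estimators for partially linear models with identity or log link, and Tchetgen Tchetgen et al. (2010) show that the analogous estimator does not exist for the logit link. They, Chen (2007) and Tan (2019) recover double robustness by changing the second working model. These results concern estimators. Our bounds apply to all tests and quantify the loss. The proof of the first hides a latent variable in a fine partition of the covariates, as do Robins and Ritov (1997) and Shah and Peters (2020).

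The rates in (1) belong to the literature on nonlinear functionals. Birgé and Massart (1995) find the root-$n$ threshold $1/4$ for integral functionals of a univariate density. Robins et al. (2008, 2009) study causal functionals whose bias is a product of errors in two nuisance functions, where root-$n$ rates require the two smoothness indices to sum to at least $d/2$. Here the confounding may vary arbitrarily with $C$, yet $s\ge d/(2m+2)$ suffices. Our statistic borrows higher-order U-statistics, and the trading of one resolution against another, from Robins et al. (2008). It is also related to the separate nuisance fits of Newey and Robins (2018), and to the higher-order insensitive moments of Waterman and Lindsay (1996) and Mackey et al. (2018). From Shen et al. (2020) we take the devices of conditioning on a random design and of replacing Gaussian priors by bounded ones with matching moments. The product that keeps our prior bounded when $m=1$ is that of Salem and Zygmund (1947).

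Our approach rests on the following observation. Let $u$ be the exponentiated intercept, suitably scaled. Under the null hypothesis, the $m+1$ exposure levels give outcome moments proportional to $1,u,\dots,u^m$, and knowledge of $E(Y\mid C)$ adds one proportional to $u^{-1}$. These $m+2$ moments can be combined so that an error in $u$ enters only at order $m+1$. For the lower bound, we let $u$ and the confounding fluctuate together on about $\log n$ spatial scales. Their joint fluctuation imitates a constant treatment effect, and a telescoping identity hides it from all but a few unusually close groups of observations.

## 2. THE FAILURE OF DOUBLE ROBUSTNESS FOR A BINARY EXPOSURE

We observe $n$ independent copies of $O=(C,X,A,Y)$. The error-free covariate $C$ has a density $f$ on $[0,1]^d$, and $A\in\{0,\dots,m\}$. The vector $X$ equals $X^*+\varepsilon^*$, where $\varepsilon^*$ is independent of $(C,X^*,A,Y)$. The counterfactual outcomes $Y_a$ satisfy $Y=Y_A$ and the following condition.

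**Assumption 1.** $Y_a\perp\!\!\!\perp A\mid C,X^*$ *for every* $a$.

The exposure follows the adjacent-categories logit model

$$
\Pr(A=a\mid C,X^*)\ \propto\ \exp\left[\alpha_a+a\{g(C)+\beta^TX^*\}\right],\qquad \alpha_0=\alpha_1=0. \tag{2}
$$

For $m=1$ this is the logistic model of Miles et al. (2016). For larger $m$ it includes binomial and truncated Poisson regression. We measure power under their additive causal model,

$$
E(Y_a-Y_0\mid C,X^*)=\psi a, \tag{3}
$$

and the null hypothesis $H_0$ is (3) with $\psi=0$. Under Assumption 1, (3) says that $E(Y\mid A,C,X^*)-\psi A$ does not depend on $A$. Conversely, any law with this property arises from counterfactuals satisfying Assumption 1 and (3): draw each $Y_a$ independently from the law of $Y$ given $(A=a,C,X^*)$. It therefore suffices to specify laws of $(C,X^*,A,Y)$.

Let $\mathcal M_Y$ consist of the laws that satisfy (2), with $g$ unrestricted, and a parametric model $E(Y\mid C)=g_Y(C;\gamma)$. A doubly-robust test must in particular be valid under $\mathcal M_Y$. A test is a function $\phi$ of the sample with values in $[0,1]$, and its size is the supremum of $E\phi$ over the null laws.

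**Theorem 1.** *Let $m=1$ and $Y\in\{-1,1\}$, and let $P\in\mathcal M_Y$ satisfy (3). Suppose that for some $\iota\in(0,1/2)$, almost surely,*

- *$|E(Y\mid A,C,X^*)|\le 1-\iota$ and $\iota\le \Pr(A=1\mid C)\le 1-\iota$;*
- *the laws of $X^*$ given $(A=0,C)$ and given $(A=1,C)$ are at least $\iota$ apart in total variation.*

*For $0<\epsilon\le1$, let $\mathcal N(\epsilon)$ be the set of null laws in $\mathcal M_Y$ that share with $P$ the slope $\beta$, the error distribution and the law of $(C,Y)$, and whose intercept is uniformly within $\epsilon$ of that of $P$. If $|\psi|\le \iota^5\epsilon^2/32$, then for every $n$ and every test $\phi$,*

$$E_P\phi\le \sup_{Q\in\mathcal N(\epsilon)}E_Q\phi .$$

The alternative $P$ is fixed, and both working models may be correct under it. The second condition asks only that $X^*$ be associated with the exposure. Since the null laws have the same slope and error distribution as $P$, external information on these does not help.

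## 3. A CLASS OF TEST STATISTICS ROBUST TO A ROUGH INTERCEPT

We now let $m$ be arbitrary and allow the intercept a little smoothness. Write $M_j=E\exp(j\beta^T\varepsilon^*)$, and define

$$
D_a=\kappa_a 1(A=a)e^{-a\beta^TX}\quad(0\le a\le m),\qquad
D_{-1}=-\sum_{a=0}^{m-1}\bar\kappa_a1(A=a)e^{\beta^TX},
$$

where $\kappa_a=M_{-1}^a/(e^{\alpha_a}M_{-a})$ and $\bar\kappa_a=e^{\alpha_{a+1}-\alpha_a}/(M_1M_{-1})$. Note that $\kappa_0=\kappa_1=1$. Collect $\beta$, $\gamma$ and the remaining $2m-1$ constants into a vector $\vartheta$. Put $R=Y-g_Y(C;\gamma)$ and

$$u(C)=M_{-1}e^{g(C)},\qquad p(C)=\Pr(A=0\mid C),\qquad v(C)=E\{R\,1(A=0)\mid C\}.$$

We show in the Appendix that, under $\mathcal M_Y$ and (3),

$$
\begin{aligned}
E(D_a\mid C)&=pu^a, &&0\le a\le m,\\
E(RD_a\mid C)&=u^a\{v+\psi ap+\psi 1(a=-1)\}, &&-1\le a\le m.
\end{aligned}\tag{4}
$$

Consider the moment function of three observations

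$$
U(O_1,O_2,O_3;\vartheta)=R_1\sum_{a=0}^m\sum_{b=0}^1(-1)^{a+b}\binom ma D_{m-a-b}(O_1)D_a(O_2)D_b(O_3).
$$

Let subscripts on $u,p,v$ denote evaluation at $C_1,C_2,C_3$, and set $Q(z)=(z-u_2)^m(z-u_3)/z$. Then (4) gives

$$
E(U\mid C_1,C_2,C_3)=p_2p_3\left[v_1Q(u_1)+\psi\left\{p_1u_1Q'(u_1)+(-1)^{m+1}\frac{u_2^mu_3}{u_1}\right\}\right].\tag{5}
$$

When the three covariate values are close, the confounding $v_1$ is multiplied by $m+1$ small factors, while the coefficient of $\psi$ stays away from zero.

To select close triples, let $\Pi_j(c,c')$ equal $2^{jd}$ if $c$ and $c'$ lie in the same dyadic cube of side $2^{-j}$, and zero otherwise. Define

$$
h=n^{-(2-2s/d)/(2ms+d)},\qquad j_0=\lceil d^{-1}\log_2n\rceil,\qquad J=\max\{j_0,\lceil\log_2(1/h)\rceil\}.
$$

Let $L=1+\lfloor (J-j_0)/2\rfloor$ if $m=1$ and $L=1$ otherwise, and put

$$
W(c_1,c_2,c_3)=\frac1L\sum_{l=0}^{L-1}\Pi_{J-l}(c_1,c_2)\,\Pi_{j_0+l}(c_1,c_3).
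$$

Choose a bounded vector function $w(C)$. Let $\hat U_n(\vartheta)$ be the average of $w(C_1)WU$ over ordered triples of distinct observations, stacked with the sample mean of $S(\gamma)=\nabla_\gamma g_Y(C;\gamma)R$. Given a compact box $\Theta$ known to contain $\vartheta$, our statistic is

$$T_n=r_n^{-1}\min_{\vartheta'\in\Theta}\|\hat U_n(\vartheta')\|.$$

We assume that $g_Y$ and each of its derivatives in $\gamma$ are bounded on this box. Let $\bar\beta$ be the largest norm of a slope in $\Theta$. Distances between covariate values are in the maximum norm. For a constant $B$, let $\mathcal M_Y^s$ consist of the laws in $\mathcal M_Y$ with $\vartheta\in\Theta$ that satisfy the following.

**Assumption 2.** *We have $|Y|\le B$, $1/B\le f\le B$, $\Pr(A=a\mid C)\ge1/B$ for all $a$, $E\{e^{(2m\bar\beta+1)\|X\|}\mid C\}\le B$, and $|g(c)-g(c')|\le B|c-c'|^s$.*

No continuity is required of $f$, or of the law of $(X^*,Y)$ given $C$.

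**Theorem 2.** *Let $0<s\le1$. There is a constant $K$, depending only on the model and on $w$, such that the following hold for all $t\ge1$ and $n\ge K$.*

*(a) Under every null law in $\mathcal M^s_Y$, $\Pr(T_n>t)\le K/t^2$.*

*(b) If $\Theta=\{\vartheta\}$ and $w=1$, then under every law in $\mathcal M_Y^s$ satisfying (3) with $|\psi|\ge Ktr_n$, $\Pr(T_n\le t)\le K/t^2$.*

Rejecting when $T_n$ exceeds a large constant therefore gives any desired size. Part (a) requires no rank condition and no knowledge of the error distribution beyond the stated bounds.

## 4. A LOWER BOUND UNDER THE ADDITIVE CAUSAL MODEL

Our main result is that the rate in Theorem 2(b) cannot be improved, for any number of exposure levels.

**Theorem 3.** *Fix $m\ge1$, $0<s<1$, any $\alpha_2,\dots,\alpha_m$, any $\beta\ne0$, and any error distribution with $Ee^{(2m\bar\beta+1)\|\varepsilon^*\|}<\infty$. Suppose the model allows these values and $E(Y\mid C)=0$, and that $B$ is sufficiently large. Let $\mathcal P(\psi)$ be the set of laws in $\mathcal M_Y^s$ with these parameters and this error distribution, with $Y\in\{-1,1\}$ and $E(Y\mid C)=0$, that satisfy (3) with effect $\psi$.*

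*For every $\eta>0$ there is $c_\eta>0$ such that, for all large $n$, all $0<\psi\le c_\eta r_n$ and every test $\phi$,*

$$\inf_{P\in\mathcal P(\psi)}E_P\phi\ \le\ \sup_{P\in\mathcal P(0)}E_P\phi+\eta .$$

*This remains true if $X^*$ is observed.*

Theorems 2(b) and 3 together establish (1), including the logarithm, as the minimax detection rate when $\vartheta$ is known. The lower bound applies a fortiori when it is not. With one error-free covariate, uniform root-$n$ power requires $s\ge1/4$ for a binary exposure, $s\ge1/6$ for three levels and $s\ge1/10$ for five. The threshold tends to zero as $m$ grows, in keeping with the full double robustness that Miles et al. (2016) obtain for count exposures.

The binary case differs for a simple reason. If the second and third observations lie at distances $h_2$ and $h_3$ from the first, the bias in (5) is of order $(h_2^mh_3)^s$, whereas the number of such triples depends on $h_2h_3$. When $m=1$, about $\log n$ choices of $(h_2,h_3)$ are equally good, and averaging over them reduces both the bias and the standard deviation by $\sqrt{\log n}$.

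## 5. EXTENSION TO AN UNKNOWN SLOPE AND ERROR DISTRIBUTION

For a binary exposure, $\vartheta=(\beta,\bar\kappa_0,\gamma)$, so the error distribution enters through one scalar. As in Miles et al. (2016), power without external information comes from overidentification. Fix a null law $P\in\mathcal M_Y^s$, and let $\bar U(c_1,c_2,c_3;\vartheta')$ be the conditional mean of $U(\cdot\,;\vartheta')$ under $P$. This is a finite sum of products of functions of one argument each. Define

$$
\Psi(\vartheta')=\begin{bmatrix}E\{w(C)f(C)^2\bar U(C,C,C;\vartheta')\}\\ E\{S(\gamma')\}\end{bmatrix},\qquad
\Gamma=\begin{bmatrix}E\{w(C)f(C)^2p(C)^2u(C)\}\\0\end{bmatrix}.
$$

**Theorem 4.** *Let $m=1$ and $0<s\le 1$. Suppose that $\Psi$ vanishes on $\Theta$ only at $\vartheta$, and that $[\nabla\Psi(\vartheta),\Gamma]$ has full column rank. Let $P_n$ be obtained from $P$ by adding $\psi_n\{A-E(A\mid C)\}$ to the outcome. If $\psi_n\to0$ and $|\psi_n|/r_n\to\infty$, then $T_n\to\infty$ in probability under $P_n$.*

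The Appendix gives an example satisfying these conditions.

## 6. DISCUSSION

We have found that a correct model for $E(Y\mid C)$ protects a logistic exposure model against intercept error only to a finite order, which is set by the number of exposure levels. This conclusion is specific to $E(Y\mid C)$. If one instead models $E(Y\mid A=0,C)$ correctly and centers $Y$ at it, then $v=0$, and $R\{D_1-\tilde u(C)D_0\}$ is unbiased under $H_0$ for any bounded $\tilde u$. Up to weighting, this is the estimating function of Tan (2019) with $X$ in place of $X^*$.

Our results have several limitations. The lower bounds concern size, and do not exclude tests whose level is controlled only pointwise as $n\to\infty$. The critical value in Theorem 2 is conservative and depends on $B$ and $s$. When $\vartheta$ is unknown, we prove power only for $m=1$, and we do not claim that $r_n$ is optimal among the laws satisfying the conditions of Theorem 4. Finally, we have not determined the rate when $s\ge1$ and $d>2m+2$. Recent work on variance estimation (Aronow and Lopatto, 2026; Dobriban et al., 2026) shows that rough designs raise further difficulties when $s>1$.

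## APPENDIX

Throughout, $K$ denotes a constant, free of $n$, whose value may change from line to line.

### Proof of Theorem 1

Condition on $C=c$. Write $t=\Pr(A=1)$, $t_a=\Pr(A=a)$ and $\mu=EY$, and let $F_a$ be the law of $X^*$ given $A=a$. By (3),

$$E(Y\mid A=a,X^*=x)=\mu+\nu(x)+\psi(a-t),\qquad E\nu(X^*)=0 .$$

Since $\mu+\nu(x)$ is a convex combination of the values at $a=0$ and $a=1$, we have $|\mu+\nu|\le1-\iota$. Also $|\mu|\le1-\iota$, so $|\nu|\le2$. Let $I=\{x:dF_1/dF_0(x)>1\}$ and

$$\bar a(x)=\frac{1_I(x)-F_0(I)}{F_1(I)-F_0(I)}.$$

Then $E\{\bar a(X^*)\mid A\}=A$ and $|\bar a|\le1/\iota$.

Put $\rho=\iota/4$, $\delta=\iota\epsilon/4$ and $\xi=-\psi t(1-t)/(\rho\delta^2)$, so that $|\xi|\le\iota^2/2$. Define three conditional laws, each with $X^*\mid A=a\sim F_a$:

$$
\begin{aligned}
Q_\pm:&\quad \Pr(A=1)=t\pm\delta, && E(Y\mid A,X^*)=\mu+\xi(\bar a-t\mp\delta),\\
Q_0:&\quad \Pr(A=1)=t, && E(Y\mid A,X^*)=\mu+\frac{\nu-\rho\xi(\bar a-t)}{1-\rho}.
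\end{aligned}
$$

The first mean is within $\iota$ of $\mu$, and the second is within $(2+\iota)\rho/(1-\rho)\le\iota$ of $\mu+\nu$. Both therefore lie in $[-1,1]$. Each law satisfies $H_0$ and has $EY=\mu$. By Bayes' rule, each satisfies (2) with slope $\beta$ and with the intercept moved by at most $4\delta/\iota=\epsilon$.

Mix $Q_+,Q_-,Q_0$ with weights $\rho/2,\rho/2,1-\rho$. The mixture has the same law of $(A,X^*)$ as $P$. The density of the signed measure $E(Y-\mu;A=a,X^*\in dx)$ with respect to $F_a$ is

$$
\rho\xi\{(\bar a-t)t_a-(2a-1)\delta^2\}+\{\nu-\rho\xi(\bar a-t)\}t_a=\{\nu+\psi(a-t)\}t_a ,
$$

as it is under $P$. Since $Y$ is binary, the mixture equals $P(\cdot\mid C=c)$.

Now partition $[0,1]^d$ into $N$ cells of equal probability. Independently for each cell, draw a label from $\{+,-,0\}$ with these weights, and use the corresponding conditional law throughout the cell. Every resulting law is in $\mathcal N(\epsilon)$. Given covariates that fall in distinct cells, the sample has, after averaging over labels, the same law as under $P$. Hence $E_P\phi\le\sup_{\mathcal N(\epsilon)}E_Q\phi+n^2/N$. Let $N\to\infty$. ∎

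### Proof of Theorem 2

*Step 1: identity (4).* Write $\pi_a=\Pr(A=a\mid C,X^*)$ and $E(R\mid A,C,X^*)=b_0(C,X^*)+\psi A$. By (2) and the independence of $\varepsilon^*$,

$$
E(D_a\mid C,X^*)=\pi_0u^a,\qquad E\{\bar\kappa_a1(A=a)e^{\beta^TX}\mid C,X^*\}=\pi_{a+1}/u .
$$

Inserting $R$ multiplies each right side by $b_0+\psi a$. This proves (4) for $a\ge0$. Because $E(R\mid C)=0$, we have $\sum_{a\ge1}E\{\pi_a(b_0+\psi a)\mid C\}=-v$. Hence

$$
E(RD_{-1}\mid C)=-u^{-1}\sum_{a\ge1}E[\pi_a\{b_0+\psi(a-1)\}\mid C]=u^{-1}\{v+\psi(1-p)\}.
$$

The formula $u=E(D_1\mid C)/p$, Assumption 2 and the Cauchy–Schwarz inequality give $B^{-3}\le u\le B^2$. It follows that $|u(c)-u(c')|\le K|c-c'|^s$.

*Step 2: variance.* We have $|U|\le K\prod_{i=1}^3e^{m\bar\beta\|X_i\|}$, and each factor has bounded second moment given $C_i$. By Hoeffding's decomposition, each coordinate of the triple average has variance at most

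$$K\sum_{\emptyset\ne I\subseteq\{1,2,3\}}n^{-|I|}\,E\left[\{E(W\mid C_i,\ i\in I)\}^2\right].$$

For $|I|=1$, the conditional mean is bounded. For $|I|=2$, it is at most $KL^{-1}\sum_{j\le J}\Pi_j$, which has squared $L^2$ norm at most $K2^{Jd}/L^2$. For $|I|=3$, the product of summands $l$ and $l'$ of $LW$ has mean at most $K2^{(J+j_0-|l-l'|)d}$, so $EW^2\le Kn2^{Jd}/L$. Including the sample mean of $S$,

$$E\|\hat U_n-E\hat U_n\|^2\le K\left(\frac1n+\frac{2^{Jd}}{n^2L}\right)\le Kr_n^2.\tag{6}$$

*Step 3: bias.* We claim that the term containing $v_1$ in (5) contributes at most

$$K2^{-(mJ+j_0)s}L^{-1/2}\le Kr_n\tag{7}$$

to $\|E\hat U_n(\vartheta)\|$. For $m\ge2$ this follows at once from the Hölder bound on $u$ and $EW\le K$.

For $m=1$, let $\nu(dc)=f(c)p(c)\,dc$ and

$$\Delta_j(c)=\int\Pi_j(c,c')\{u(c)-u(c')\}\,\nu(dc'),\qquad G_l=\Delta_{J-l}\Delta_{j_0+l}.$$

The contribution is $L^{-1}E(wvu^{-1}\sum_lG_l)$. The function $\Delta_j$ is bounded by $K2^{-js}$ and, by antisymmetry, has $\nu$-integral zero on each dyadic cube of side $2^{-j}$. On a dyadic cube of side $2^{-j'}$ with $j'\ge j$, it oscillates by at most $K2^{-j's}$.

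Let $l\le l'$. The finest factor of $G_lG_{l'}$ is $\Delta_{J-l}$. On each of its cubes, the product of the other three factors oscillates by at most $K2^{-(J-l)s}2^{-(2j_0+l+l')s}$. Subtracting a constant from that product on each cube gives

$$\left|\int G_lG_{l'}\,d\nu\right|\le K2^{-2(J+j_0)s}2^{-(l'-l)s}.$$

Thus $\|\sum_lG_l\|_{L^2(\nu)}\le K\sqrt L\,2^{-(J+j_0)s}$, and the Cauchy–Schwarz inequality yields (7).

*Step 4: conclusion.* Under $H_0$, (6) and (7) give $E\|\hat U_n(\vartheta)\|^2\le Kr_n^2$, and (a) follows from Markov's inequality.

Where $W>0$, we have $|Q'(u_1)|\le K2^{-j_0s}$. For large $n$, the coefficient of $\psi$ in (5) therefore has sign $(-1)^{m+1}$ and is bounded away from zero there. Since $W\ge0$ and $EW\ge B^{-2}$, taking $w=1$ gives $\|E\hat U_n(\vartheta)\|\ge|\psi|/K-Kr_n$. Part (b) follows from (6) and Chebyshev's inequality. ∎

### Proof of Theorem 3

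We begin with an algebraic fact. It will express a treatment effect as a sum of derivatives, of order at most $m+1$, of directions that satisfy the null hypothesis.

**Lemma.** *Let $\mathbf b(u)=(1,u,\dots,u^m)^T$, and let $\mathbf E(u)$ be a square matrix polynomial of order $m+1$ with trace identically zero. There are vector polynomials $\boldsymbol\mu_0,\dots,\boldsymbol\mu_{m+1}$ with $\boldsymbol\mu_r(u)^T\mathbf b(u)\equiv0$ and*

$$\mathbf E=\sum_{r=0}^{m+1}\frac{d^r}{du^r}\left(\mathbf b\boldsymbol\mu_r^T\right).$$

*Proof.* Let $\mathbf e_0,\dots,\mathbf e_m$ be the coordinate vectors. The vectors $u\mathbf e_j-\mathbf e_{j+1}$, $0\le j<m$, form a basis of $\mathbf b(u)^\perp$. Put $\mathbf N_j(u)=\mathbf b(u)(u\mathbf e_j-\mathbf e_{j+1})^T$.

If a matrix $\Phi$ is orthogonal to $\mathbf N_j(z)$ for all $j$ and all real $z$, then every $\mathbf b(z)$ is an eigenvector of $\Phi^T$. Infinitely many of these share an eigenvalue, and any $m+1$ of them are linearly independent, so $\Phi$ is a multiple of the identity. The matrices $\mathbf N_j(z)$ therefore span all matrices of trace zero.

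Each $\mathbf N_j$ has degree $m+1$, so $\mathbf N_j(z)=\sum_{r\le m+1}(z-u)^r\mathbf N_j^{(r)}(u)/r!$. Hence $\mathbf E$ is a finite sum of terms $P\mathbf N_j^{(r)}$, with $P$ a scalar polynomial and $r\le m+1$. Finally,

$$P\mathbf N_j^{(r)}=\sum_{i=0}^r(-1)^i\binom ri\left(P^{(i)}\mathbf N_j\right)^{(r-i)}. \qquad ∎$$

We give the test $X^*$ in place of $X$. This can only help it, since it can generate the errors itself. Put $\theta=\psi/2$.

*Step 1: two families of laws.* Let $P_0$ be the law of $(A,X^*)$ in which $X^*$ is standard normal and (2) holds with $g=0$. Because $\beta\ne0$, the bounded functions $P_0(A=a\mid X^*=x)$ are linearly independent. Let $\chi_0,\dots,\chi_m$ be the dual basis of their span, so that $E_0\{\chi_b(X^*)1(A=a)\}=1(a=b)$. The span contains the constants, so $\sum_b\bar\pi_b\chi_b=1$, where $\bar\pi_b=P_0(A=b)$. Set $\bar a=\sum_bb\,\bar\pi_b\chi_b$.

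Apply the Lemma to $\mathbf E_{ab}(u)=(a-b)\bar\pi_bu^a$, and put $\mu_r(x,u)=\sum_b\boldsymbol\mu_{r,b}(u)\chi_b(x)$. Suppressing the arguments $(a,x)$, define

$$e(u)=u^a\{a-\bar a(x)\},\qquad q_r(u)=u^a\mu_r(x,u).$$

These are polynomials in $u$ with bounded coefficients, and

$$\sum_{r=0}^{m+1}q_r^{(r)}=e,\qquad E_0\,e(u)=E_0\,q_r(u)=0\quad\text{for all }u.\tag{8}$$

Given functions $u(c)\in[1/2,3/2]$ and $\xi_0(c),\dots,\xi_{m+1}(c)$, let

$$\Lambda_0=u^a+y\sum_r\xi_rq_r(u),\qquad \Lambda_1=u^a+y\Big\{2\theta e(u)-\sum_r\xi_rq_r(u)\Big\}.$$

Fix $c_1>0$ so small that $u^a/2\le\Lambda_j\le3u^a/2$ whenever $\theta$ and all $|\xi_r|$ are at most $2c_1$. With $Z=\int E_0\{u(c)^A\}dc$, each $\Lambda_j/Z$ is a density for $(C,A,X^*,Y)$. The dominating measure is the product of Lebesgue measure, $P_0$ and the uniform law on $\{-1,1\}$.

Both laws satisfy (2) with $g=\log u$, and by (8) both have $E(Y\mid C)=0$. The first satisfies $H_0$, and the second satisfies (3) with effect exactly $\psi$. If $u$ has a bounded Hölder constant and $B$ is large, they lie in $\mathcal P(0)$ and $\mathcal P(\psi)$ respectively. We will use the decomposition

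$$\Lambda_0=\ell+G,\qquad\Lambda_1=\ell-G,\qquad \ell=u^a+\theta ye(u),\qquad G=y\Big\{\sum_r\xi_rq_r(u)-\theta e(u)\Big\},\tag{9}$$

in which $\ell$ has degree at most $m$ in $u$.

Taking $u=1$ and $\xi_r=0$ gives two laws whose $n$-fold products have squared Hellinger distance at most $Kn\theta^2$. This proves the theorem for $s\ge d/(2m+2)$. From now on $s<d/(2m+2)$.

*Step 2: the priors.* Let $\varphi$ be a smooth function supported in $(-1,1)^d$ with $\sum_{z\in\mathbb Z^d}\varphi(\cdot-z)^2=1$. Let $N_0$ be $m$ plus the largest degree of the $q_r$. By Gauss–Hermite quadrature, there is a symmetric, finitely supported random variable $\lambda$ whose first $N_0+1$ moments are those of the standard normal. It satisfies

$$E\{\lambda F(\lambda)\}=EF'(\lambda)\quad\text{for polynomials $F$ of degree at most }N_0.\tag{10}$$

A *field of scale $t$* is a function $V(c)=\sum_z\lambda_z\varphi(c/t-z)$, where the coefficients $\lambda_z$ are independent copies of $\lambda$. Points at distance $2t$ or more involve no common coefficient. The covariance $\rho_t(c,c')$ of the field satisfies

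$$|\rho_t|\le1,\qquad |1-\rho_t(c,c')|\le K|c-c'|/t,\qquad \rho_t(c,c')=0\ \text{ if }|c-c'|\ge2t.\tag{11}$$

Let $H=c_2n^{-1/d}$, with $c_2\le1$ to be chosen in Step 6. Define fine and coarse scales

$$h_l=2^lh,\qquad H_l=2^{-l(m+1)/2}H,$$

and let $\bar l$ be the largest $l$ with $h_l\le H_l$. Then $\bar l\asymp\log n$ and $h_{\bar l}\ge H_{\bar l}/K$. If $m=1$, then $\bar l\le L$.

Write $\langle t\rangle^r$ for a product of $r$ factors $t^{-s}V$, each $V$ being a field of scale $t$. Every occurrence of this symbol in the following definitions uses new, independent fields. Define the *blocks*

$$
\begin{aligned}
\xi_r&=\theta\langle h\rangle^r, && 0\le r\le m,\\
\zeta_{lj}&=\theta(-1)^{j+1}\binom{m+1}{j}\langle H_l\rangle^j\left\{\langle h_{l-1}\rangle^{m+1-j}-\langle h_l\rangle^{m+1-j}\right\}, &&1\le l\le\bar l,\ 1\le j\le m,\\
\zeta_*&=\theta\langle h_{\bar l}\rangle^{m+1}.
\end{aligned}
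$$

With $\zeta$ ranging over $\zeta_*$ and the $\zeta_{lj}$, set

$$\xi_{m+1}=\sum_\zeta\zeta\quad\text{if }m\ge2,\qquad\qquad \xi_2=c_1\,\mathrm{Im}\prod_\zeta\left(1+\sqrt{-1}\,\zeta/c_1\right)\quad\text{if }m=1.$$

Finally, let $u=1+\sum t^sV$, where the sum is over all the fields used and $t$ is the scale of $V$.

The scales lie on two geometric sequences, with a bounded number of fields at each. Thus $|u-1|\le KH^s\to0$ and, since $0<s<1$,

$$|u(c)-u(c')|\le K\sum_tt^s\min(1,|c-c'|/t)\le K|c-c'|^s.$$

Put $\omega=\theta/(Hh^m)^s$. Since $r_n\asymp h^{ms}n^{-s/d}L^{-1/2}$, we can make $\omega\sqrt L$ as small as we wish by choosing $c_\eta$ after $c_2$. Write $\zeta_{lj}=\zeta_{lj}^+-\zeta_{lj}^-$ according to the two terms in braces. Because $H_lh_l^m=Hh^m2^{l(m-1)/2}$,

$$|\zeta^\pm_{lj}|\le\omega_l:=K\omega2^{-ls(m-1)/2},\qquad|\zeta_*|\le\omega_{\bar l},\qquad|\xi_r|\le K\omega\quad(r\le m).$$

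If $m\ge2$, then $\sum_l\omega_l\le K\omega$. If $m=1$, then $\sum_l\omega_l^2\le KL\omega^2$ and $|\xi_2|\le c_1\exp\{\sum\zeta^2/(2c_1^2)\}$. So for small $\omega\sqrt L$ we have $\sum_l\omega_l^2\le1$ and $|\xi_r|\le2c_1$ for all $r$, and every realization gives laws in $\mathcal P(0)$ and $\mathcal P(\psi)$. In this range, and for large $n$, the constants $K$ below do not depend on $c_2$ or $c_\eta$.

Let $\mathbb E$ denote expectation over the independent coefficients. As the prior under both hypotheses, we use their law reweighted by $Z^n/\mathbb EZ^n$. The two mixture densities of the sample are then

$$\frac{\mathbb E\prod_{i=1}^n\Lambda_j(i)}{\mathbb EZ^n},\qquad j=0,1,$$

where $(i)$ denotes evaluation at observation $i$. They give the same law to $(C_1,\dots,C_n)$, namely a mixture of i.i.d. laws with densities bounded by $K$.

*Step 3: clusters.* Condition on the covariates. Join two observations if their covariates are within $2H$, and call the connected components *clusters*. Different clusters involve disjoint coefficients. The conditional density under hypothesis $j$ is therefore a product over clusters $\mathcal C$ of

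$$\frac{p_j^{\mathcal C}}{\mathbb E\prod_{i\in\mathcal C}E_0\{u(C_i)^A\}},\qquad p_j^{\mathcal C}=\mathbb E\prod_{i\in\mathcal C}\Lambda_j(i).\tag{12}$$

A *witness* is either a pair of distinct observations with $|C_i-C_{i'}|<2h$, or a triple of distinct observations with $|C_i-C_{i'}|<2h_l$ and $|C_i-C_{i''}|<2H_l$ for some $1\le l\le\bar l$. A cluster is *bad* if it contains a witness, and *good* otherwise.

*Step 4: on a good cluster, $p_0^{\mathcal C}=p_1^{\mathcal C}$.* By (9), it suffices to show that

$$\mathbb E\Big\{\prod_{i\in I}G(i)\prod_{i\in\mathcal C\setminus I}\ell(i)\Big\}=0\tag{13}$$

for every $I\subseteq\mathcal C$ of odd size.

Call two observations *partners* if they are within $2h_{\bar l}$. Since $h_{\bar l}\le H_{\bar l}$, no member of a good cluster has two partners. The cluster thus splits into singletons and pairs, and one of these contains exactly one element $i$ of $I$. Let $i'\notin I$ be its partner. If there is none, omit $\ell(i')$ and set $\partial_{i'}=0$ below. Let $T$ be the product of the remaining factors in (13).

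Let $\partial_i$ denote differentiation in $u(C_i)$, and put

$$\mathcal D_t=\partial_i+\rho_t(C_i,C_{i'})\,\partial_{i'},\qquad F=q_r(i)\,\ell(i').$$

Note that $\partial_{i'}^{m+1}F=0$. Suppose $V$ has scale $t$, and $T'$ is free of those coefficients of $V$ that enter $V(C_i)$. Applying (10) to each such coefficient gives

$$\mathbb E\{t^{-s}V(C_i)FT'\}=\mathbb E\{(\mathcal D_tF)T'\},\tag{14}$$

and the same holds for any derivative of $F$. When $t\le h_{\bar l}$, the condition is met by $T$ times any function of the other fields.

Since the cluster is good, $\mathcal D_h=\partial_i$. Repeated use of (14) therefore gives, for $r\le m$,

$$\mathbb E\{\xi_r(C_i)FT\}=\theta\,\mathbb E\{(\partial_i^rF)T\}.\tag{15}$$

We now prove (15) for $r=m+1$. Apply (14) to the fine fields of $\zeta_{lj}(C_i)$. The term in braces becomes the operator $\mathcal D_{h_{l-1}}^{m+1-j}-\mathcal D_{h_l}^{m+1-j}$, which is zero unless $|C_i-C_{i'}|<2h_l$. In that case no third observation lies within $2H_l$ of $C_i$, so (14) applies to the coarse fields as well. In either case, $\sum_j\zeta_{lj}(C_i)$ acts on $F$ as $\theta$ times

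$$
\begin{aligned}
&\sum_{j=1}^m(-1)^{j+1}\binom{m+1}j\mathcal D_{H_l}^j\left(\mathcal D_{h_{l-1}}^{m+1-j}-\mathcal D_{h_l}^{m+1-j}\right)\\
&\qquad=\mathcal D_{h_{l-1}}^{m+1}-\mathcal D_{h_l}^{m+1}-(\mathcal D_{h_{l-1}}-\mathcal D_{H_l})^{m+1}+(\mathcal D_{h_l}-\mathcal D_{H_l})^{m+1}.
\end{aligned}
$$

The last two operators are multiples of $\partial_{i'}^{m+1}$, and so annihilate $F$. The first two telescope over $l$. Adding the contribution $\mathcal D_{h_{\bar l}}^{m+1}$ of $\zeta_*$ leaves $\mathcal D_h^{m+1}=\partial_i^{m+1}$. This proves (15) when $m\ge2$.

When $m=1$, $\xi_2$ equals $\sum\zeta$ plus multiples of products of three or more distinct blocks. Each such product contains two blocks of the form $\zeta_{l1}$. By (14), the fine fields of each act as a multiple of $\partial_{i'}$. Since $\partial_{i'}^2F=0$, these products contribute nothing, and (15) again holds.

Summing (15) over $r$ and using (8) gives $\mathbb E\{G(i)\ell(i')T\}=0$, which is (13).

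*Step 5: on any cluster of size $N$, $|p_0^{\mathcal C}-p_1^{\mathcal C}|\le K^N\theta$.* Deleting the term $2\theta e$ from $\Lambda_1$ changes $p_1^{\mathcal C}$ by at most $K^N\theta$. We then reach $\Lambda_0$ by reversing the signs of the blocks one at a time, leaving $u$ unchanged.

Consider the reversal of $\zeta=\zeta_{lj}$, and condition on the fields of all other blocks. Each factor of the product is affine in $\zeta(C_i)$ and polynomial in $u(C_i)$, with bounded degree and coefficients. This includes the case $m=1$, because the product over the other blocks has modulus at most 2. Expand the product over $\mathcal C$ as a polynomial in the variables $\zeta^\pm(C_i)$ and the *increments* $t^sV(C_i)$, for $V$ in this block. The absolute values of the coefficients sum to at most $K^N$.

Only monomials of odd total degree in $\zeta^\pm$ change sign. Such a monomial has odd degree in exactly one of $\zeta^+$ and $\zeta^-$, say $\zeta^+$. Its $\zeta$-factors then have odd degree in each of the $m+1$ fields of $\zeta^+$. The fields are independent and symmetric, so its mean is zero unless it also contains an increment of each of these fields. One factor $\zeta^+$ times these $m+1$ increments is bounded by $K\theta$. There are three cases.

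1. Monomials of degree at least three in $\zeta^\pm$ contribute at most $K^N\theta\omega_l^2$ in total.
2. Monomials with an additional increment contribute at most $K^N\theta H^s$ in total.
3. Each remaining monomial has one factor $\zeta^+$ and exactly one increment of each of its fields. Pair it with the monomial obtained by replacing $\zeta^+$ with $\zeta^-$, and the fields of scale $h_{l-1}$ with those of scale $h_l$. The two have opposite coefficients. Their means are the same multiple of $\theta$ times products of covariances, which differ only in having $\rho_{h_{l-1}}$ or $\rho_{h_l}$. These pairs contribute at most $K^N\theta\sum_{i,i'\in\mathcal C}|(\rho_{h_{l-1}}-\rho_{h_l})(C_i,C_{i'})|$.

By (11), $\sum_l|\rho_{h_{l-1}}-\rho_{h_l}|\le K$ everywhere. Also $\sum_l\omega_l^2\le1$ and $\bar lH^s\to0$. All the blocks $\zeta_{lj}$ together therefore cost at most $K^N\theta$. The same parity argument bounds the cost of each of the other $m+2$ blocks by $K^N\theta$.

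*Step 6: counting.* The numerator and denominator in (12) lie between $K^{-N}$ and $K^N$. By Steps 4 and 5, and the subadditivity of squared Hellinger distance over products, the squared Hellinger distance between the two mixtures is at most

$$\theta^2\sum_NK^N\,E(\text{number of bad clusters of size }N).$$

Given the coefficients, the covariates are independent with bounded density. The expected number of witnesses is then at most

$$Kn^2h^d+Kn^3\sum_{l\le\bar l}(h_lH_l)^d\le KLn^2h^d .$$

A bad cluster of size $N$ consists of a witness with $k\in\{2,3\}$ members and $N-k$ further observations attached to it by a forest with edges shorter than $2H$. Given the witness, the expected number of such attachments is at most

$$\binom n{N-k}N^{N-k}(KH^d)^{N-k}\le \exp(N)\,(Kc_2^d)^{N-k}.$$

Choose $c_2$ small enough that the series over $N$ converges. Since $n^2h^{d+2ms}H^{2s}=c_2^{2s}$, the squared Hellinger distance is at most

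$$KLn^2h^d\theta^2\le KL\omega^2 .$$

For small $c_\eta$ this is at most $\eta^2$. The two mixtures are then within $\eta$ in total variation, which proves the theorem. ∎

### Proof of Theorem 4

Any fixed derivative of $U$ in $\vartheta'$ introduces only polynomial factors in $X$, which Assumption 2 absorbs. So (6) holds under $P_n$ for each such derivative, uniformly on $\Theta$. On a box, the squared supremum of a smooth function is at most a constant times the sum of the squared $L^2$ norms of its derivatives of order at most one in each coordinate. Hence

$$\sup_\Theta\|\hat U_n-E\hat U_n\|=O_p(r_n).$$

Because $\hat U_n$ is affine in the outcomes, its mean under $P_n$ is $\Psi_n(\vartheta')+\psi_n\Gamma_n(\vartheta')$, where $\Psi_n$ is its mean under $P$. Dyadic averages of a bounded function converge almost everywhere, and $j_0\to\infty$. By dominated convergence, $\Psi_n\to\Psi$ and $\nabla\Psi_n\to\nabla\Psi$ pointwise. The convergence is uniform because the second derivatives are uniformly bounded. The $\Gamma_n$ are uniformly bounded and uniformly Lipschitz, and (5) gives $\Gamma_n(\vartheta)\to\Gamma$. By (7), $\Psi_n(\vartheta)=O(r_n)=o(|\psi_n|)$.

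Suppose that $\|E\hat U_n(\vartheta_n)\|=o(|\psi_n|)$ along a subsequence, for some $\vartheta_n\in\Theta$. Then $\Psi(\vartheta_n)\to0$, so $\vartheta_n\to\vartheta$, and

$$E\hat U_n(\vartheta_n)=\nabla\Psi(\vartheta)(\vartheta_n-\vartheta)+\psi_n\Gamma+o(\|\vartheta_n-\vartheta\|+|\psi_n|).$$

This contradicts the rank condition. Thus $\min_\Theta\|E\hat U_n\|\ge|\psi_n|/K$ for large $n$, and $T_n\ge|\psi_n|/(Kr_n)-O_p(1)$. ∎

### An example satisfying the conditions of Theorem 4

Let $C$ be uniform on $[0,1]$, and let $A$ be an independent Bernoulli$(1/2)$ variable. Let $X^*\mid A,C\sim N(A/2-1/4,1)$, so that $\beta=1/2$. Number the thirds of $[0,1]$ by $j=0,1,2$, and let $w$ be the vector of their indicators. On the $j$th third, let $Y\in\{-1,1\}$ have conditional mean $\sin(jX^*)$. Take $g_Y=\gamma$, $\Theta=[0,1]^2\times[-1,1]$, and any error distribution allowed by Assumption 2.

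The last coordinate of $\Psi$ vanishes only at $\gamma'=0$. There, coordinate $j$ is a positive multiple of $\sin(j/4)-\tau\sin(jz)$, where

$$z=\beta'-\tfrac14,\qquad \tau=\tfrac12+2\bar\kappa_0'\,E(Ae^{-\beta'X})\,E\{(1-A)e^{\beta'X}\}>0.$$

Vanishing at $j=1,2$ forces $z>0$ and $\cos z=\cos(1/4)$. Hence $z=1/4$ and $\tau=1$, which determines $\vartheta$. The Jacobian of these two expressions in $(z,\tau)$ has determinant $2\sin^3(1/4)\ne0$ there, and $(\beta',\bar\kappa_0')\mapsto(z,\tau)$ is nonsingular. Coordinate $j=0$ has zero derivative in $(\beta',\bar\kappa_0')$ and a positive entry in $\Gamma$. So $[\nabla\Psi(\vartheta),\Gamma]$ has full rank.
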